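# Redundant Rewrites Suppress Rare Side Effects: A Dichotomy for Counterfactual Reward Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models can be trained on answers that an LLM has rewritten along causal rubrics. If upgrades and degradations have different side effects, this training plants a new feature to hack. We determine how far the problem can be repaired just by choosing which rewrites to chain, without observing the side effects.

In our model, the permitted edits form a finite strongly connected graph. With probability $\varepsilon$, an edit perturbs the non-causal part of the answer in an unknown way, which may depend on the instruction but not on the current causal values. *Leakage* is the worst-case log-likelihood ratio that the non-causal part carries about the causal values.

For a fixed graph and small $\varepsilon$, we prove a dichotomy. If the graph has a linear *conservation law*, the optimal leakage is $\Theta(\varepsilon)$, however many rewrites are used. Otherwise, one randomized schedule of bounded expected length has leakage $e^{-\Omega(1/\varepsilon)}$. This order is optimal for irreversible edits, which include upgrades and degradations. A rubric passes from the first case to the second once we may upgrade an answer that is already at the top level. For independent, initially uniform Boolean spurious attributes and reward models of fixed degree, the same change raises the tolerable number of spurious attributes from $\Theta(\varepsilon^{-2})$ to $e^{\Theta(1/\varepsilon)}$.

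## 1. Introduction

A policy optimized against a learned reward model (RM) exploits whatever that model rewards by mistake (Gao et al., 2023). Removing known biases one at a time can simply move the pressure to other features (Lamparth et al., 2026). A defense should therefore work without a list of spurious attributes.

Crome (Srivastava et al., 2025) takes this approach. An LLM identifies causal rubrics, upgrades or degrades answers along them, and the RM is trained on the results. The accompanying theory assumes ideal counterfactuals. The authors observe, however, that real rewrites drag spurious attributes along, and they list the fidelity of the rewrites as a limitation. They respond with tie-labeled pairs under irrelevant queries. RATE (Reber et al., 2024) responds by rewriting twice, which is justified when the side effects do not depend on the direction of the edit.

Side effects that do depend on the direction are dangerous even when rare. Suppose that one upgrade in a thousand inserts a phrase that occurs nowhere else. That phrase appears only in winners, and a flexible RM will give it an arbitrarily large reward. This leads to our question.

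> Given a rewriter with unknown, instruction-dependent side effects, how nearly can we make those side effects independent of the causal attributes, using only further calls to the same rewriter?

The answer depends on a linear-algebraic property of the permitted edits. In particular, it depends on whether we permit edits that change no causal attribute.

Our contributions are listed below. They assume a finite strongly connected edit graph and side effects of small probability $\varepsilon$ that do not depend on the current causal values. They concern schedules that do not observe the side effects. Constants depend on the graph.

1. **An Exact Criterion.** If the net change of some nonconstant causal score is a linear function of the instruction counts, the optimal leakage is $\Theta(\varepsilon)$. In every other case it is at most $e^{-\Omega(1/\varepsilon)}$ (Theorem 1).
2. **An Optimal Schedule of Bounded Expected Cost.** The exponential bound is attained by one schedule that knows neither the side effects nor $\varepsilon$. It outputs ordinary, unweighted answers with exactly the requested causal values. A matching lower bound holds for irreversible edits.
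3. **A Guarantee Uniform over Answers.** When winners and losers are generated independently, leakage bounds the distortion of the population-optimal Bradley–Terry reward at every answer. The bound therefore survives any amount of Best-of-$N$ selection (Proposition 1).
4. **Thresholds in the Spurious Dimension.** With $\ell$ independent, initially uniform Boolean spurious attributes and RMs of fixed degree, spurious correlation becomes unavoidable at $\ell\asymp\varepsilon^{-2}$ in the first case. In the second case, for irreversible edits, this happens at $\log\ell\asymp1/\varepsilon$ (Theorem 2).

## 2. Related Works

Counterfactual augmentation of text goes back at least to Kaushik et al. (2019). The closest analysis of imperfect rewrites is that of RATE. It estimates an average effect without bias when the errors are drawn independently of the edit direction and enter the reward additively. We allow direction-dependent, cumulative errors and do not assume additivity. In exchange, we need the errors to be rare. Shin and Sala (2026) bound the error that imperfect rewrites cause in judge calibration, and Choo et al. (2024) study off-target interventions in causal discovery.

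Cancelling unknown errors by ordering operations is the idea of dynamical decoupling (Uhrig, 2007), which also benefits from randomization (Yi et al., 2024). Those schemes use reversible control pulses, and their length grows with the order of cancellation. Error mitigation (Temme et al., 2017) instead uses signed weights, which yield estimates of expectations and do not yield samples.

Our problem is also one about the deletion channel. Dudík and Schulman (2003) construct distinct words of length $e^{O(\log^2r)}$ with equal counts of all subsequences of length at most $r$. This remains the best known order (Angal et al., 2026). Used as schedules for a binary rubric, such words give total variation $\exp(-e^{\Omega(\sqrt{\log(1/\varepsilon)})})$ and an unbounded likelihood ratio. Mixtures of words with nearly equal trace laws appear in Ban et al. (2019) and Chen et al. (2022). We need mixtures with prescribed endpoints in an arbitrary graph, bounded expected length, and a likelihood-ratio bound at every trace, as in pure differential privacy (Dwork et al., 2006).

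Several of our tools are borrowed:

- Bounding generating functions on discs tangent to the unit circle comes from population recovery and trace reconstruction (Polyanskiy et al., 2017; De et al., 2017; Nazarov and Peres, 2017).
- Our exponential lower bound adapts the Chebyshev arguments of Krasikov and Roditty (1997) and Borwein et al. (1999).
- Making a signed measure positive by convolution is an idea of Ruzsa and Székely (1983).
- Our rank criterion resembles the test for pro-$p$ density of subgroups of free groups (see Margolis et al., 2001).

## 3. Causal Framework for Leaky Rewriting

### 3.1 Edit Graphs

Fix a query. An answer is determined by a *causal profile* $C$ and exogenous factors $U$. The profile lies in a finite set $V$ with $|V|\ge2$, and the true reward depends only on it.

The permitted edits form a strongly connected directed graph $G$ on $V$, in which loops are allowed. Each edge $a\xrightarrow{\sigma}b$ is labeled by an instruction from a finite set $\Sigma$, and every instruction labels some edge. We write $m=|\Sigma|$.

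**Definition 1.** A *conservation law* is a nonconstant function $\varphi:V\to\mathbb R$, together with $\psi:\Sigma\to\mathbb R$, such that
$$\varphi(b)-\varphi(a)=\psi(\sigma)\qquad\text{for every edge }a\xrightarrow{\sigma}b.$$
The graph is *irreversible* if every instruction either labels only loops or has some vertex that none of its edges enters.

Two examples are central. Both have levels $1,\dots,q$ with $q\ge 2$.

- The **strict rubric** has edges $i\xrightarrow{\uparrow}i+1$ and $i+1\xrightarrow{\downarrow}i$. It has the conservation law $\varphi(i)=i$. For $q=2$, these are the edits of Crome's formal model, with the two directions treated as different instructions.
- The **redundant rubric** also has the loop $q\xrightarrow{\uparrow}q$. This forces $\psi(\uparrow)=0$, so there is no conservation law.

Both are irreversible, because $\uparrow$ never enters level $1$ and $\downarrow$ never enters level $q$.

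### 3.2 A Causal Model of Side Effects

**Assumption 1 (Leaky rewriter).** The variable $U$ takes values in a countable set and has initial law $\rho$. Executing $a\xrightarrow{\sigma}b$ sets $C=b$ and updates $U$ by the Markov kernel
$$K_\sigma=(1-\varepsilon)I+\varepsilon M_\sigma .$$
The state space, the law $\rho$ and the Markov kernels $M_\sigma$ are arbitrary and unknown.

The kernels need not commute. For example, $U$ may keep a permanent record of every instruction that has leaked.

Let $o$ be the profile of the original answer. A word over $\Sigma$ *leads to* $v$ if it labels a walk from $o$ to $v$. A **schedule** $\mu=(\mu_v)_{v\in V}$ gives, for each target $v$, a probability distribution on words leading to $v$. This covers every procedure that chooses edits from the causal profiles and its own randomness, even one that branches and discards drafts: take the word along the ancestry of the returned answer.

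Let $\rho_v$ be the law of $U$ after running $\mu_v$. Define the **leakage** and its optimum by
$$\Lambda_\varepsilon(\mu)=\sup\ \log\frac{\rho_a(u)}{\rho_b(u)},\qquad \Lambda^*(\varepsilon)=\inf_\mu\Lambda_\varepsilon(\mu).$$
The supremum is over all rewriters satisfying Assumption 1, all $a,b\in V$, and all $u$ with $\rho_a(u)>0$.

### 3.3 Leakage and Reward Hacking

Draw a winning profile from $\pi^+$ and a losing profile from $\pi^-$. Generate the two answers independently, from independent originals. The RM sees $U$ and a noisy reading $Z$ of the profile. We take $Z$ to be finite-valued and independent of $U$ given $C$, with $p(z\mid v)>0$ for all $z,v$.

**Proposition 1.** *In this setting, let $\rho$ have full support. Let $\hat R(z,u)$ minimize the population Bradley–Terry loss over all functions, and let $R_0(z)$ be the minimizer for a rewriter without side effects. For a suitable choice of additive constants,*
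$$|\hat R(z,u)-R_0(z)|\le\Lambda_\varepsilon(\mu)\qquad\text{for all }z,u.$$
*The supremum of $\hat R(z,u)-\hat R(z,u')$ over rewriters, $\pi^\pm$ and $z,u,u'$ lies between $\Lambda_\varepsilon(\mu)$ and $2\Lambda_\varepsilon(\mu)$.*

Up to a factor of two, leakage is thus the reward that a policy can gain by manipulating $U$. From any set of candidates, $\hat R$ selects one whose $R_0$-value is within $2\Lambda_\varepsilon(\mu)$ of the best.

## 4. Methodology: Building a Low-Leakage Schedule

Suppose that $G$ has no conservation law. Our schedule first runs a random closed walk at $o$. It then follows a fixed shortest path to the target, with word $w_v$. The law of the closed walk is tilted so that it offsets the side effects of $w_v$ in advance.

We work in the Banach algebra $\mathcal A=\ell_1(\Sigma^*)$ of signed measures on words. Multiplication is concatenation, and $1$ is the empty word. Inequalities and absolute values are coefficientwise. Let $T:\mathcal A\to\mathcal A$ be the continuous homomorphism with
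$$T\sigma=(1-\varepsilon)+\varepsilon\sigma .$$
Then $T\mu_v$ is the law of the subword of instructions that leak. We want it to be almost independent of $v$.

**Step 1: Choose Cycles.** Choose closed walks at $o$ whose words $L_1,\dots,L_m$ have linearly independent vectors of instruction counts. They exist by Lemma 1.

**Step 2: Invert the Final Path.** Lemma 2 gives $r\in(0,1]$ and power series in noncommuting variables $y_1,\dots,y_m$,
$$\Psi_v(y)=1+\sum_{\alpha\ne\emptyset}c_{v,\alpha}y_\alpha,\qquad \sum_{\alpha\neq\emptyset}|c_{v,\alpha}|r^{|\alpha|}\le2^{|w_v|},\tag{1}$$
such that, for all small $\varepsilon$,
$$\Psi_v(TL_1-1,\dots,TL_m-1)\,Tw_v=1.\tag{2}$$
Here $\alpha$ ranges over finite sequences in $\{1,\dots,m\}$, and $y_\alpha$ is the corresponding ordered product.

For the binary redundant rubric started at the low level, one can take $L_1={\uparrow\downarrow}$ and $L_2={\uparrow\uparrow\downarrow}$. The series for the high level is then $(1+y_1)(1+y_2)^{-1}$.

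**Step 3: Shrink the Negative Weights.** We cannot substitute $L_i-1$ into $\Psi_v$, because it has norm $2$. We replace it by a measure of small norm that is almost the same after applying $T$. Put $\eta=r/(4|V|2^{|V|})$ and $s=(\eta/56)^2$, and define
$$D(z)=(z-1)\left(1-\frac{e^{-\xi}}{(1+\xi)^5}\right),\qquad \xi=\frac{s}{1-z}.\tag{3}$$
Let $D_n$ be its Taylor coefficients at $0$, and set
$$g(z)=\sum_{n\ge0}\left(|D_n|+\frac{\eta}{4(n+1)^3}\right)z^n.\tag{4}$$
The signed correction for target $v$ is $P_v=\Psi_v(D(L_1),\dots,D(L_m))$.

**Step 4: Absorb the Negative Weights.** Let $g_\alpha$ be the ordered product of the $g(L_i)$ along $\alpha$. Define
$$B=\sum_{v\in V}\sum_{\alpha\ne\emptyset}2^{|\alpha|}|c_{v,\alpha}|\,g_\alpha,\qquad \nu=(1-2\|B\|)\sum_{j\ge0}(2B)^j.$$
The schedule is
$$\mu_v=\nu\,P_v\,w_v.\tag{5}$$
Appendix B.3 shows that this is a probability distribution. It does not depend on $\varepsilon$.

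## 5. Theoretical Analysis

**Intuition and Analytical Approach.** Under a conservation law, every route to a high score has a surplus of score-raising instructions, and a leak can sample that surplus. Without one, cycles can shift the instruction counts in any direction, so first-order side effects can be offset. An inverse function theorem then removes all higher orders together.

The main difficulty is that this inverse has negative weights. Step 3 makes them small, at the price of an error $e^{-\Omega(1/\varepsilon)}$. Step 4 hides them inside a common random prefix. The same prefix dominates the error at every word, which gives a pointwise likelihood-ratio bound.

### 5.1 Main Theoretical Result

In the following theorems, $c_0,c_1,\varepsilon_0>0$ depend only on $G$, and the starting profile $o$ is arbitrary. The proofs are in Appendix B.

> **Theorem 1 (Dichotomy).** *Let $G$ be a finite strongly connected edit graph, and let Assumption 1 hold with $0<\varepsilon\le\varepsilon_0$.*
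>
> *(a) If $G$ has a conservation law, then $c_0\varepsilon\le\Lambda^*(\varepsilon)\le c_1\varepsilon$.*
>
> *(b) If $G$ has no conservation law, then schedule (5) uses at most $c_1$ edits in expectation and satisfies $\Lambda_\varepsilon(\mu)\le e^{-c_0/\varepsilon}$.*
>
> *(c) If $G$ is irreversible, then $\Lambda^*(\varepsilon)\ge e^{-c_1/\varepsilon}$.*
>
> *Both lower bounds hold even for total variation distance and a single Boolean spurious attribute.*

**Corollary 1 (Many rubrics).** *Consider $k$ redundant rubrics with $q$ levels each. Suppose each rubric has its own instructions, which leave the other rubrics unchanged. Under Assumption 1 with $\varepsilon\le\varepsilon_0$, there is a schedule for all $q^k$ targets with at most $c_1k$ expected edits and leakage at most $k\,e^{-c_0/\varepsilon}$. The constants depend only on $q$.*

**Remark 1 (Random lengths are needed).** Suppose each word leads to at most one vertex, as in both rubrics. Then every schedule of bounded length has infinite leakage. To see this, let $U$ record the leaked instructions. A longest word used by the schedule is recorded in full with positive probability, and only one target can produce that record. This applies to single rewrites and to rewrites of rewrites.

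**Remark 2 (Irreversibility is needed in (c)).** Let a single instruction swap two profiles. Use a Poisson number of edits with mean $t$, conditioned on the required parity. Before conditioning, the number of edits that do not leak is Poisson with mean $(1-\varepsilon)t$ and is independent of the number that do. Its parity becomes uniform as $t\to\infty$, so $\Lambda^*(\varepsilon)=0$.

### 5.2 Many Spurious Attributes

When there are many spurious attributes, nearly every rewrite may change some of them. We treat this case with Boolean attributes and polynomial RMs, as in Crome's analysis, which uses degree two.

**Assumption 2 (Attribute-wise leaks).** The spurious vector $S\in\{\pm1\}^\ell$ is initially uniform. Given the word of instructions, its coordinates evolve independently. Each follows Assumption 1 with its own kernels.

Draw the target $C$ uniformly from $V$ and run the schedule. Define
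$$\Gamma_d(\mu)=\sup\ \operatorname{Corr}\big(R^*(C),f(S)\big),\qquad\Gamma_d^*=\inf_\mu\Gamma_d(\mu).$$
The supremum is over the kernels, nonconstant rewards $R^*$, and polynomials $f$ of degree at most $d$ and positive variance. It measures how well a degree-$d$ RM can imitate the true reward from spurious attributes alone.

> **Theorem 2 (Spurious dimension).** *Let $G$ be a finite strongly connected edit graph. Let Assumption 2 hold with $0<\varepsilon\le\varepsilon_0$, and let $d,\ell\ge1$.*
>
> *(a) If $G$ has a conservation law, then $c_0\min\{1,\varepsilon\sqrt\ell\}\le\Gamma_d^*\le c_1\min\{1,\varepsilon\sqrt\ell\}$.*
>
> *(b) If $G$ has no conservation law and $d\varepsilon\le\varepsilon_0$, then schedule (5) satisfies $\Gamma_d(\mu)\le c_1\ell^{d/2}e^{-c_0/(d\varepsilon)}$.*
>
> *(c) If $G$ is irreversible and $\ell\ge e^{c_1/\varepsilon}$, then $\Gamma_d^*\ge c_0$.*

**Implications.** For fixed $q$ and $d$, the two rubrics compare as follows as $\varepsilon\to0$.

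| Permitted edits | Optimal leakage | Value of $\ell$ at which constant spurious correlation becomes unavoidable |
|---|---|---|
| Strict rubric | $\Theta(\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |
| Redundant rubric | $e^{-\Theta(1/\varepsilon)}$ | $e^{\Theta(1/\varepsilon)}$ |

> **Key Takeaway:** In this model, upgrading an answer that needs no upgrade produces the side effects of an instruction without its causal effect. Permitting that one edit gives an exponential improvement, which no number of strict rewrites can match.

## 6. Discussion, Conclusion and Future Work

We have characterized when a rewriter with rare, instruction-dependent side effects can suppress them beyond first order. Conservation laws are the only obstruction, and their presence can be checked by solving a linear system. Without them, a bounded expected number of edits gives exponentially small leakage.

**Future Work.** The best constant in the exponent is open, even for a binary rubric. So is the threshold in Theorem 2 for RMs of unrestricted degree when there is no conservation law. Such an RM can combine many independent leaks of the same word, which brings the problem close to worst-case trace reconstruction.

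---

# Supplementary Material

Appendix A discusses limitations. Appendix B contains the proofs.

## A. Limitations

- **Idealized Rewriter.** Edits set the causal profile exactly, and an instruction has the same side-effect kernel wherever it is applied. If each edge's true kernel is only within $\zeta$ of $K_\sigma$ in total variation, a stepwise coupling gives $\mathrm{TV}(\rho_a,\rho_b)\le e^{-c_0/\varepsilon}+2c_1\zeta$ for schedule (5). The pointwise bound need not survive.
- **Constants.** The value of $c_0$ produced by the proof is very small. We report no experiments and claim no gain at the error rates of present-day LLMs.
- **Scope of the Lower Bounds.** They concern schedules that do not inspect $U$. They do not cover methods that learn the side effects from text or use other supervision, such as Crome's tie-labeled pairs.
- **Scope of the RM Guarantee.** Proposition 1 is a population statement. Surface features caused by $C$ itself also change under an ideal counterfactual, and they are not removed.

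## B. Theoretical Analysis

### B.1 Formal Setup

The map $T$ preserves positivity and total mass, and $|Tx|\le T|x|$. For a word $t$, let $M_t$ be the ordered product of the kernels $M_\sigma$. Expanding the products of the $K_\sigma$ gives
$$\rho_v=\sum_t(T\mu_v)(t)\,\rho M_t.$$
Consequently,
$$T\mu_a\le e^\lambda\,T\mu_b\ \text{ for all }a,b\quad\Longrightarrow\quad\Lambda_\varepsilon(\mu)\le\lambda.\tag{6}$$
Also, $\rho_b\ge e^{-\Lambda_\varepsilon(\mu)}\rho_a$ implies
$$\mathrm{TV}(\rho_a,\rho_b)\le\Lambda_\varepsilon(\mu).\tag{7}$$
We write $\mathbb E_v$ for expectation when the target is $v$.

**Proof of Proposition 1.** The winner and loser have laws
$$P^\pm(z,u)=\sum_v\pi^\pm(v)\,p(z\mid v)\,\rho_v(u).$$
Both are positive everywhere, since with positive probability nothing leaks. Given an unordered pair $\{x,x'\}$, the odds that $x$ is the winner are $P^+(x)P^-(x')/(P^-(x)P^+(x'))$. Hence $\hat R=\log(P^+/P^-)$ minimizes the logistic loss on every pair, and it is the unique minimizer up to a constant.

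Setting all $\rho_v$ equal gives $R_0$. The difference $\hat R(z,u)-R_0(z)$ is then the logarithm of a ratio of two weighted averages of the numbers $\rho_v(u)$. This proves both upper bounds.

For the lower bound, let $\pi^+$ and $\pi^-$ be point masses at $a$ and $b$. Then $\hat R-R_0=\log(\rho_a/\rho_b)$, which is nonpositive at some $u'$. Thus $\hat R(z,u)-\hat R(z,u')\ge\log(\rho_a(u)/\rho_b(u))$. Finally, restricting to $\rho$ of full support does not change the supremum defining $\Lambda_\varepsilon$, because each $\rho_v(u)$ is continuous in $\rho$. ∎

### B.2 Three Lemmas

**Lemma 1.** *If $G$ has no conservation law, the instruction-count vectors of closed walks at $o$ span $\mathbb R^\Sigma$.*

*Proof.* Otherwise some $\psi\ne0$ sums to zero along every such walk. Let $\varphi(v)$ be the sum of $\psi$ along a walk from $o$ to $v$. Appending a fixed walk from $v$ to $o$ shows that this is well defined. Then $\varphi(b)-\varphi(a)=\psi(\sigma)$ on every edge. Every instruction labels an edge, so $\varphi$ is nonconstant. This is a conservation law, a contradiction. ∎

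**Lemma 2.** *If $L_1,\dots,L_m$ have linearly independent count vectors, there are $r\in(0,1]$ and series $\Psi_v$, independent of $\varepsilon$, that satisfy (1) and satisfy (2) for all small $\varepsilon$. Moreover, $\Psi_o=1$.*

*Proof.* Let $x=(x_\sigma)$ be a tuple in a unital Banach algebra, and give tuples the maximum norm. Write
$$\prod_{\sigma\text{ along }L_i}(1+x_\sigma)-1=(Jx)_i+H_i(x).$$
Here $J$ is the invertible matrix of counts, and every monomial of $H_i$ has degree at least two.

A monomial of degree $n$ is $nr_1^{n-1}$-Lipschitz on the ball of radius $r_1$. We can therefore choose $r_1\in(0,1/2]$ such that $J^{-1}H$ is $\frac12$-Lipschitz on this ball in every unital Banach algebra. Choose $r\in(0,1]$ with $\|J^{-1}\|_{\infty\to\infty}\,r\le r_1/2$. For $\|y\|\le r$, the map $x\mapsto J^{-1}(y-H(x))$ is a contraction of the ball into itself. So
$$Jx+H(x)=y\tag{8}$$
has exactly one solution with $\|x\|\le r_1$.

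Apply this in the algebra of series $\sum_\alpha c_\alpha y_\alpha$ with norm $\sum_\alpha|c_\alpha|r^{|\alpha|}$, taking $y$ to be the tuple of variables. Call the solution $X$. Substituting any tuple of norm at most $r$ is a contractive homomorphism, so it sends $X$ to the solution of (8) for that tuple. In particular, $X(0)=0$. Define
$$\Psi_v=\Big(\prod_{\sigma\text{ along }w_v}(1+X_\sigma)\Big)^{-1}.$$
Each factor has an inverse of norm at most $2$, which gives (1). Since $w_o$ is empty, $\Psi_o=1$.

Now suppose $2\varepsilon\le r_1$ and $2\varepsilon\max_i|L_i|\le r$. The tuples $x_\sigma=T\sigma-1$ and $y_i=TL_i-1$ have norms at most $r_1$ and $r$, and they satisfy (8). By uniqueness, $1+X_\sigma(y)=T\sigma$. This gives (2). ∎

**Lemma 3.** *Let $D$ and $g$ be given by (3) and (4), and put $\Delta(z)=D(z)-(z-1)$. Then $D(1)=0$, $g(1)\le\eta$ and $g'(1)<\infty$. There is a constant $A$, depending only on $\eta$, such that for all $p\in(0,1]$ and $j\ge0$,*
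$$\big|[x^j]\,\Delta(1-p+px)\big|\le A\,e^{-s/(4p)}\;[x^j]\,g(1-p+px).\tag{9}$$
*Here $[x^j]$ denotes the coefficient of $x^j$.*

*Proof.* **The error is small.** For $|z|<1$ we have $\operatorname{Re}\xi>s/2$, and
$$\Delta(z)=\frac{s\,e^{-\xi}}{\xi(1+\xi)^5},\qquad\frac{d}{dz}=\frac{\xi^2}{s}\frac{d}{d\xi}.$$
The $i$th derivative of $\Delta$ is therefore $e^{-\xi}$ times a rational function of $\xi$. This rational function has no poles outside $\{0,-1\}$ and is $O(|\xi|^{2i-6})$ at infinity. For $i\le3$ it is bounded on $\operatorname{Re}\xi\ge s/2$.

If $z=1-p+px$ with $|x|<1$, then $\operatorname{Re}\xi>s/(2p)$. Cauchy's estimates, applied to $x\mapsto\Delta(1-p+px)$ and to its third derivative, give
$$\big|[x^j]\,\Delta(1-p+px)\big|\le A'e^{-s/(2p)}(j+1)^{-3},\tag{10}$$
where $A'$ depends only on $s$. The case $p=1$ shows that $\sum_n n|D_n|<\infty$, so $g'(1)<\infty$. Letting $z\uparrow1$ gives $D(1)=0$.

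**The norm is small.** Put $\gamma(\xi)=e^{-\xi}(1+\xi)^{-5}$. On the right half-plane, $|\gamma|\le1$ and $|\gamma'|\le6|1+\xi|^{-5}$. Hence
$$|D'(z)|=|1-\gamma(\xi)+\xi\gamma'(\xi)|\le12\min\{1,|\xi|\}.$$
For $z=te^{i\theta}$ with $0\le t<1$ and $|\theta|\le\pi$, we have $|1-z|\ge|\sin(\theta/2)|\ge|\theta|/\pi$. Parseval's identity, as $t\uparrow1$, gives
$$\sum_{n\ge1}n^2D_n^2\le\frac{144}{2\pi}\int_{-\pi}^{\pi}\min\{1,(\pi s/\theta)^2\}\,d\theta\le288\,s.$$
Also $|D_0|\le6s$. By Cauchy–Schwarz, $\sum_n|D_n|\le6s+22\sqrt s\le28\sqrt s=\eta/2$. Since $\sum_n(n+1)^{-3}<2$, we get $g(1)\le\eta$.

**The error is dominated.** Let $Y$ be the time of the $(j+1)$st success in independent trials with success probability $p$. Then $\mathbb EY=(j+1)/p$, and Jensen's inequality gives
$$[x^j]\,g(1-p+px)\ge\frac\eta4\sum_{n\ge j}\frac{\binom nj p^j(1-p)^{n-j}}{(n+1)^3}=\frac{\eta}{4p}\,\mathbb EY^{-3}\ge\frac{\eta\,p^2}{4(j+1)^3}.$$
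Combine this with (10). Since $p^{-2}e^{-s/(4p)}$ is bounded on $(0,1]$, inequality (9) follows. ∎

### B.3 Proof of Theorem 1(b) and Corollary 1

**The schedule is valid.** Lemma 3 gives $|D(L_i)|\le g(L_i)$ and $\|g(L_i)\|\le\eta<r$. So $P_v$ is well defined and $|P_v-1|\le B$. By (1) and $|w_v|<|V|$,
$$\|B\|\le\sum_v\sum_{\alpha\ne\emptyset}|c_{v,\alpha}|(2\eta)^{|\alpha|}\le\frac{2\eta}{r}\,|V|\,2^{|V|-1}=\frac14 .$$
Thus $\nu$ is a probability distribution that gives the empty word mass at least $1/2$. The identity $\nu=(1-2\|B\|)+2\nu B$ gives $\nu B\le\nu/2$. Since $|\nu P_v-\nu|\le\nu B$, it follows that
$$0\le\nu B\le\tfrac12\nu\le\nu P_v\le\tfrac32\nu.\tag{11}$$

Total mass is a continuous homomorphism on $\mathcal A$, and each $D(L_i)$ has mass $D(1)=0$. So $P_v$ has mass one, and $\nu P_v$ is a probability distribution. It is supported on concatenations of the $L_i$, which label closed walks at $o$. Hence $\mu_v$ is a probability distribution on words leading to $v$.

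**The expected length is finite.** We have
$$\sum_w|w|\,g_\alpha(w)\le|\alpha|\,\eta^{|\alpha|-1}g'(1)\max_i|L_i|.$$
Since $2\eta<r$, bound (1) shows that $B$ has a finite first moment. So does $\nu$, because $\|2B\|\le1/2$. By (11), so does $\mu_v$. None of these measures depends on $\varepsilon$.

**The leakage is small.** Write $TL_i=(1-p_i)+p_i\omega_i$, where $p_i=1-(1-\varepsilon)^{|L_i|}\le\varepsilon|L_i|$ and $\omega_i$ is a probability distribution on words. Multiply (9), for $p=p_i$, by $\omega_i^j$ and sum over $j$. All series converge absolutely, and we obtain
$$|T\Delta(L_i)|\le\delta\,Tg(L_i),\qquad\delta=A\exp\Big(-\frac{s}{4\varepsilon\max_i|L_i|}\Big).$$
Take $\varepsilon$ small enough that $\delta\le1/2$ and (2) holds.

Put $y_i=TL_i-1$ and $\tilde y_i=TD(L_i)$. Then $|\tilde y_i|\le Tg(L_i)$ and $|y_i-\tilde y_i|\le\delta\,Tg(L_i)$. Expanding $y_\alpha$ around $\tilde y_\alpha$ gives
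$$|y_\alpha-\tilde y_\alpha|\le\big((1+\delta)^{|\alpha|}-1\big)Tg_\alpha\le\delta\,2^{|\alpha|}\,Tg_\alpha .$$
As $TP_v=\Psi_v(\tilde y)$, summing over $\alpha$ yields $|TP_v-\Psi_v(y)|\le\delta\,TB$. Using (2) and then (11),
$$|T\mu_v-T\nu|=\big|T\nu\,\big(TP_v-\Psi_v(y)\big)\,Tw_v\big|\le\delta\,T(\nu Bw_v)\le\delta\,T\mu_v .$$
The measure $T\nu$ does not depend on $v$. For all $a,b$ we conclude that
$$T\mu_a\le\frac{1+\delta}{1-\delta}\,T\mu_b\le e^{3\delta}\,T\mu_b.\tag{12}$$
By (6), $\Lambda_\varepsilon(\mu)\le3\delta$. This is at most $e^{-c_0/\varepsilon}$ for suitable $c_0$ and $\varepsilon_0$. ∎

For Corollary 1, run the $k$ single-rubric schedules independently, one after another. Their expected lengths add. Since $T$ is multiplicative, the $k$ inequalities (12) multiply, and the leakage is at most $3k\delta$. ∎

### B.4 Proof of Theorem 1(a)

**Lower bound.** Normalize the conservation law so that $\min\varphi=0$ and $\max\varphi=1$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $\varphi(o)\le1/2$. Choose $a,b$ with $\varphi(a)=1$ and $\varphi(b)=0$. We have $|\psi|\le1$. Let $\kappa$ be the smallest nonzero value of $|\psi|$.

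Let $S$ be an initially uniform sign. Instructions with $\psi(\sigma)=0$ leave it unchanged. Each other instruction, with probability $\varepsilon$, replaces it by an independent sign of mean $\psi(\sigma)$.

Fix a walk with word $w$, and suppose it has $n$ edges with $\psi\ne0$. Let $\varphi_0$ be the final value of $\varphi$. Let $\varphi_j$ be its value just before the $j$th of these edges, counted from the end, and put $\varphi_j=\varphi(o)$ for $j>n$. Let $Y\ge1$ be geometric, with $\mathbb P(Y>j)=(1-\varepsilon)^j$. Conditioning on the last replacement gives
$$\mathbb E[S\mid w]=\varepsilon\sum_{j\ge0}(1-\varepsilon)^j(\varphi_j-\varphi_{j+1})=\varepsilon\,(\varphi_0-\mathbb E\varphi_Y)\in[-\varepsilon,\varepsilon].\tag{13}$$

If the walk ends at $b$, this is at most zero. If it ends at $a$, put $h_j=1-\varphi_j\ge0$. Then $h_j+h_{j+1}\ge\kappa$ for every $j$. Indeed, for $j<n$ the two terms differ by at least $\kappa$, and for $j\ge n$ both are at least $1/2$. Pair each odd $j$ with $j+1$. Since $\mathbb P(Y=j)$ is decreasing, for $\varepsilon\le1/2$ we get
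$$\mathbb Eh_Y\ge\kappa\,\mathbb P(Y\text{ is even})=\kappa\,\frac{1-\varepsilon}{2-\varepsilon}\ge\frac\kappa3 .$$
Thus every schedule satisfies
$$\mathbb E_aS-\mathbb E_bS\ge\kappa\varepsilon/3.\tag{14}$$
The total variation distance is at least $\kappa\varepsilon/6$, and (7) applies.

**Upper bound.** Consider the walk from $o$ that chooses a uniformly random outgoing edge. Let $W$ be its transition matrix and $\pi>0$ its stationary law. Stop the walk before each step with probability $\varepsilon$. Let $\mu_v$ be the law of its word, conditioned on stopping at $v$.

In the unconditioned walk, mark each step independently with probability $\varepsilon$, and let $t$ be the marked subword. Condition on the history up to and including the last mark, and let $x$ be the vertex reached then. If there is no mark, take $x=o$. A continuation of $j$ unmarked steps that stops at $v$ has weight $\varepsilon\lambda^jW^j(x,v)$, where $\lambda=(1-\varepsilon)^2$. The conditional law of the endpoint is therefore row $x$ of
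$$(1-\lambda)(I-\lambda W)^{-1}=\Pi+(1-\lambda)\big(I-\lambda(W-\Pi)\big)^{-1}(I-\Pi),$$
where every row of $\Pi$ is $\pi$.

Since $W$ is irreducible, $I-W+\Pi$ is invertible, so the right side is $\Pi+O(\varepsilon)$. Hence both $\mathbb P(v\mid t)$ and $\mathbb P(v)$ equal $\pi(v)(1+O(\varepsilon))$, uniformly in $t$. Bayes' rule gives $(T\mu_v)(t)=\mathbb P(t)(1+O(\varepsilon))$, and (6) finishes the proof. ∎

### B.5 Proof of Theorem 1(c)

Fix a schedule. Give the identity kernel to each instruction that labels only loops, and erase those instructions from all words. Write $\sigma_0,\sigma_1,\dots$ for the remaining letters of a word $w$, read from the end.

Choose $a\ne o$. Every word leading to $a$ has a remaining letter, so some instruction $\sigma$ satisfies $\mu_a(\sigma_0=\sigma)\ge1/m$. By irreversibility, there is a vertex $b$ that $\sigma$ never enters. The erased letters do not change the profile, so $\mu_b(\sigma_0=\sigma)=0$.

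For $0<p\le\varepsilon$, let $S_p$ be an initially uniform sign that each remaining letter overwrites with probability $p$. The new value is $+1$ if the letter is $\sigma$, and a fresh uniform sign otherwise. This satisfies Assumption 1, and
$$\mathbb E[S_p\mid w]=\sum_jp(1-p)^j\,\mathbf 1\{\sigma_j=\sigma\}.$$

We combine several values of $p$ to isolate the term $j=0$. Put $n=\lceil4\sqrt m/\varepsilon\rceil$ and $\tau=\varepsilon/(2n)$. Let $\mathsf U_{n-1}$ be the Chebyshev polynomial of the second kind, defined by $\mathsf U_{n-1}(\cos\theta)=\sin n\theta/\sin\theta$. Set
$$\Phi(y)=\frac{y^2\,\mathsf U_{n-1}(\sqrt y)^4}{n^4}=\sum_{i=2}^{2n}\Phi_iy^i .$$
Then $\Phi(1)=1$, and $0\le\Phi(y)\le y^2/(n^4(1-y)^2)$ on $[0,1)$. Therefore
$$\sum_{j\ge1}\Phi(e^{-\tau j})\le\sum_{j\ge1}\frac1{n^4\tau^2j^2}\le\frac{\pi^2}{24m}<\frac1{2m}.$$
The recurrence $\mathsf U_{j+1}=2x\mathsf U_j-\mathsf U_{j-1}$ shows that the absolute values of the coefficients of $\mathsf U_j$ sum to at most $3^j$. Hence $\sum_i|\Phi_i|\le81^n/n^4$.

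For $2\le i\le2n$, let $p_i=1-e^{-\tau i}\in[\tau,\varepsilon]$ and $\beta_i=\Phi_i/p_i$. Then $\sum_i|\beta_i|\le81^n/(n^4\tau)\le81^n$. The function
$$F(w)=\sum_i\beta_i\,\mathbb E[S_{p_i}\mid w]=\sum_j\Phi(e^{-\tau j})\,\mathbf 1\{\sigma_j=\sigma\}$$
exceeds $\mathbf 1\{\sigma_0=\sigma\}$ by an amount in $[0,1/(2m)]$. It follows that
$$0\le F\le\tfrac32,\qquad\mathbb E_aF-\mathbb E_bF\ge\frac1{2m}.\tag{15}$$
For some $i$, therefore, $|\mathbb E_aS_{p_i}-\mathbb E_bS_{p_i}|\ge81^{-n}/(2m)$. The total variation distance for this attribute is at least $81^{-n}/(4m)\ge e^{-c_1/\varepsilon}$. Now apply (7). ∎

### B.6 Proof of Theorem 2

For a function $f(S)$ of positive variance, put $\operatorname{gap}(f)=\max_{a,b}(\mathbb E_af-\mathbb E_bf)$. Then
$$\frac{\operatorname{gap}(f)}{|V|\sqrt{\operatorname{Var}f}}\le\sup_{R^*}\operatorname{Corr}(R^*(C),f)\le\frac{\operatorname{gap}(f)}{\sqrt{\operatorname{Var}f}}.\tag{16}$$
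The left inequality follows by taking $R^*=\mathbf 1_a-\mathbf 1_b$, which has mean zero and variance at most one. The right inequality follows from Cauchy–Schwarz applied to $R^*(C)$ and $\mathbb E[f\mid C]$.

**(a)** Give every coordinate the kernels from the lower bound in B.4, and let $f$ be the average of the coordinates. By (13), $\operatorname{Var}f\le\varepsilon^2+1/\ell$. By (14), $\operatorname{gap}(f)\ge\kappa\varepsilon/3$. The lower bound follows from (16).

For the upper bound, we may assume $\varepsilon^2\ell\le1$ and $|V|\varepsilon\le1/2$. Use the deterministic schedule of shortest paths. Given the target, the coordinates are independent, and their means have absolute value at most $|V|\varepsilon$. The $\chi^2$-divergence between signs with means $x$ and $x'$ is $(x-x')^2/(1-x'^2)$. The laws of $S$ under any two targets thus satisfy
$$\chi^2\le(1+6|V|^2\varepsilon^2)^\ell-1=O(\varepsilon^2\ell).$$
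For every $f$, we have $(\mathbb E_af-\mathbb E_bf)^2\le\chi^2\operatorname{Var}(f\mid C=b)\le\chi^2|V|\operatorname{Var}f$. Now apply (16).

**(b)** On a set $\mathcal I$ of at most $d$ coordinates, the kernel of each instruction is entrywise at least $(1-d\varepsilon)I$. That block therefore satisfies Assumption 1 with rate $d\varepsilon$. Schedule (5) does not depend on the rate. By Theorem 1(b) and (7), the monomial $\prod_{j\in\mathcal I}S_j$ has gap at most $2e^{-c_0/(d\varepsilon)}$.

Write $f$ in multilinear form, and let $\|f\|_*$ be the Euclidean norm of its nonconstant coefficients. There are at most $\ell^d$ of them, so
$$\operatorname{gap}(f)\le2\,\ell^{d/2}e^{-c_0/(d\varepsilon)}\,\|f\|_* .$$
Since $\mu_o=\nu$, the event that $C=o$ and the word is empty has probability at least $1/(2|V|)$. On this event $S$ is uniform, so $\operatorname{Var}f\ge\|f\|_*^2/(2|V|)$. The claim follows from (16).

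**(c)** Fix a schedule and use the notation of B.5. For large enough $c_1$, the hypothesis gives $\ell\ge2n\cdot81^{2n}$. For each $i\in\{2,\dots,2n\}$, assign the kernels of $S_{p_i}$ to a separate block of $81^{2n}$ coordinates, and let $\bar S_i$ be the average of that block.

The linear function $f=\sum_i\beta_i\bar S_i$ satisfies $\mathbb E[f\mid w]=F(w)$ and
$$\operatorname{Var}(f\mid w)\le81^{-2n}\sum_i\beta_i^2\le1.$$
By (15), $\operatorname{Var}f\le2$ and $\operatorname{gap}(f)\ge1/(2m)$. Hence (16) gives $\Gamma_d(\mu)\ge1/(2\sqrt2\,m|V|)$ for every schedule $\mu$. ∎
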